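# Learning from Transients Alone: Minimax Scaling Laws for Sketched Linear RNNs with and without Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a next-token predictor be learned from a transient without observing a single transition, and at what cost? We answer this for the Gaussian-sketched linear recurrent model of Chen et al. (2026). We determine the minimax stationary risk jointly in width and sample size, both for short trajectories and for unpaired snapshots. The bounds match up to constants, apart from one logarithm at critical exponents. Unpairing doubles a single parameter in the data exponent, namely the slack in the model's one-step smoothing condition. Both laws contain a mixed term through which width reduces statistical error. For monotone transients, a closed-form estimator attains the optimal snapshot exponent, and in an explicit range it needs only an unordered bag of tokens. At both parameter settings used by Chen et al., this bag yields a better data exponent than their optimally allocated gradient descent obtains from intact trajectories.

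## 1 Introduction

Take a training set of short sequences and erase the record of which token followed which. How well can one still predict the next token?

Chen et al. (2026) give a model in which this question has a precise answer. A stable Gaussian autoregression is started away from equilibrium and observed through a random sketch of width $M$. Its transition, innovation and initial spectra decay as $j^{-r}$, $j^{-\alpha}$ and $j^{-\theta}$. Put

$$
\delta=(\alpha-\theta)_+,\qquad \zeta=\alpha-\delta,\qquad b=\alpha+2r-1,\qquad \kappa=2r-\delta .
$$

Their smoothing condition says that $\kappa\ge0$. They show that the transient helps gradient descent (GD) by exciting weak directions. With $\mathcal T$ tokens, their best allocation has risk $\mathcal T^{-b/(\alpha+\kappa)}$.

The transient also carries information of its own, because the token distribution relaxes at a speed set by the dynamics. We measure this information and compare it with that in the transitions. There are three findings.

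1. **The price of unpairing.** The optimal data exponent is $\min\{1,b/(1+\kappa)\}$ with transitions and $\min\{1,b/(1+2\kappa)\}$ without them. On the smoothing boundary $\kappa=0$, transitions do not improve the exponent.
2. **Width is a statistical resource.** With $N$ samples at each of three positions, every learner pays $M^{-1}(M/N)^{(\alpha-1)/\zeta}$. This term can dominate both the approximation error and the infinite-width estimation error.
3. **Unordered tokens can beat GD on sequences.** Snapshots give a better exponent than the GD allocation exactly when $\kappa<\alpha-1$. For monotone transients an explicit matrix formula attains this exponent. When $\kappa<1/2$ it does not even need position labels.

**Notation.** The relations $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C$ depend only on $\alpha,\theta,r$ and the constant $K$ below. Between symmetric matrices, these relations refer to the Loewner order. We write $\|\cdot\|$ for the Euclidean or operator norm, and $i\wedge j$ and $i\vee j$ for the minimum and maximum. For dyadic $m\in\{1,2,4,\dots\}$, let $I_m=\{j\in\mathbb N:m/2<j\le m\}$.

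## 2 Preliminary

### 2.1 Problem Setup

**Teacher and sketch.** The latent state in $\mathbb R^d$ follows

$$
x_{p+1}=Ax_p+\xi_{p+1},\qquad x_0\sim\mathcal N(0,\Sigma_0),\qquad \xi_p\sim\mathcal N(0,\Sigma_\xi),
$$

with independent initial state and innovations. The token at position $p$ is $u_p=Sx_p$, where $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries. We assume $M\ge32$ and $d\ge128M$.

Let $\Sigma_p$ be the covariance of $x_p$, and $\Sigma_\infty$ its limit. Put $G_{pp'}=\mathbb E[u_pu_{p'}^\top\mid S]$ and $G_p=S\Sigma_pS^\top$.

**Stationary risk.** The excess loss of the predictor $u\mapsto Bu$ over the innovation floor is

$$
\ell(B)=\tfrac12\|(BS-SA)\Sigma_\infty^{1/2}\|_F^2 .
$$

**Two kinds of data.** We index them by $\nu$.

- *Trajectories* ($\nu=1$): $N$ independent paths $(u_0,\dots,u_P)$.
- *Snapshots* ($\nu=2$): $N$ tokens from each position $p=0,\dots,P$, every token taken from a different independent path.

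The learner knows the dimensions and $\alpha,\theta,r,K$. It sees neither $S$ nor the teacher. Define

$$
\mathcal E^*_\nu(M,N,P)=\inf_{\widehat B}\ \sup_{\text{teacher}}\ \mathbb E\,\ell(\widehat B),
$$

where the expectation is over the sketch and the data.

### 2.2 Standing assumptions

Fix $\alpha,\theta>1$ and $0<2r<1$ with $\theta\ge\alpha-2r$, and fix $K\ge2^{\alpha+\theta+1}$. The supremum above runs over teachers satisfying two assumptions.

**Assumption 1 (Aligned power laws).** The matrices $A,\Sigma_0,\Sigma_\xi$ are diagonal in a common, unknown orthonormal basis. Let $a_j$ and $\sigma_{p,j}$ be the diagonal entries of $A$ and $\Sigma_p$. Then $a_j\le1-1/K$, and $j^ra_j$, $j^\alpha\sigma_{\infty,j}$ and $j^\theta\sigma_{0,j}$ all lie in $[1/K,K]$.

This is the model of Chen et al., since $\Sigma_\xi=(I-A^2)\Sigma_\infty$.

**Assumption 2 (Visible transient).** For every $j$, $|\sigma_{0,j}/\sigma_{\infty,j}-1|\ge1/K$.

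Some such condition is necessary, because the snapshot law does not depend on $a_j$ when $\sigma_{0,j}=\sigma_{\infty,j}$. We call the transient *monotone* if all differences $\sigma_{0,j}-\sigma_{\infty,j}$ have the same sign $\varsigma$.

We have $\Sigma_p=\Sigma_\infty+A^{2p}(\Sigma_0-\Sigma_\infty)$. Hence $\sigma_{0,j}\lesssim j^{-\zeta}$, and $\sigma_{p,j}\asymp j^{-\alpha}$ for $p\ge1$. Each kind of data estimates a pair of matrices

$$
V_0=SWS^\top,\qquad V_\nu=SA^\nu WS^\top, \tag{1}
$$

where $W$ is diagonal in the teacher basis with entries $|w_j|\asymp j^{-\zeta}$:

| Data | $V_0$ | $V_\nu$ | $W$ |
|---|---|---|---|
| Trajectories | $G_0+G_1$ | $G_{10}+G_{21}$ | $\Sigma_0+\Sigma_1$ |
| Snapshots | $G_0-G_1$ | $G_1-G_2$ | $(I-A^2)(\Sigma_0-\Sigma_\infty)$ |

## 3 Main result

Define $\gamma_\nu=\min\{1,b/(1+\nu\kappa)\}$ and

$$
\mathcal R_\nu(M,N)=M^{-b}+N^{-\gamma_\nu}+\frac1M\Big(\frac MN\Big)^{(\alpha-1)/\zeta}.
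$$

Call the exponents *critical* if

$$
b=1+\nu\kappa\qquad\text{or}\qquad(\alpha-1)\big(\alpha-1-(\nu-1)\kappa\big)=(1-\delta)(1-2r). \tag{2}
$$

**Theorem 3.1 (Minimax scaling law).** Let $\nu\in\{1,2\}$ and $N\ge1$.

**(i) Three positions.** For noncritical exponents,

$$
\boxed{\ \mathcal E_\nu^*(M,N,2)\asymp\mathcal R_\nu(M,N).\ }
$$

At critical exponents the lower bound still holds, and the upper bound gains a factor $\log(e+N)$. For $M\ge N$, only the first equality in (2) incurs this factor.

**(ii) More positions.** Uniformly in $M$ and $P\ge2$,

$$
\mathcal E_1^*(M,N,P)\gtrsim(NP)^{-\gamma_1},\qquad \mathcal E_2^*(M,N,P)\gtrsim N^{-\gamma_2}.
$$

If $\theta\le\alpha$, then also $\mathcal E_2^*(M,N,P)\gtrsim\mathcal R_2(M,N)$.

The estimator behind (i) solves a nonconvex problem. The optimal snapshot exponent is also available in closed form.

Let $k$ be the largest dyadic number not exceeding $c_0\min\{M,N^{1/(1+\nu\kappa)}\}$, for a small constant $c_0$. If there is none, then $\mathcal R_\nu\gtrsim1$ and all our estimators return $0$. Take $\nu=2$, write $\widehat G_p$ for the sample covariance at position $p$, and set

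$$
\widehat V=\varsigma(\widehat G_0-\widehat G_1)+k^{-\zeta}I,\qquad
\widehat H=\varsigma(\widehat G_1-\widehat G_2)+k^{-\zeta-2r}I,
$$

$$
\boxed{\ \widehat B=\widehat V^{-1/2}\big(\widehat V^{1/2}\widehat H\widehat V^{1/2}\big)^{1/2}\widehat V^{-1/2}.\ } \tag{3}
$$

Return $0$ instead if $\widehat V$ or $\widehat H$ is not positive definite, or if $\|\widehat B\|$ exceeds a large constant $C_0$. Formula (3) is the Gaussian optimal transport map, applied to two successive covariance *increments*.

**Theorem 3.2 (Closed form, and learning from a bag of tokens).** Suppose the transient is monotone with known sign. At each of the positions $0,1,2$, take $N$ tokens that are independent given $S$. Dependence across positions is arbitrary.

**(i)** The estimator (3) satisfies

$$
\mathbb E\,\ell(\widehat B)\lesssim k^{-b}+\sum_{j=1}^kj^{-b}\Big(\frac{j^{2\kappa}}N+\frac1M\Big).
$$

This is $O(\mathcal R_2)$ at every width if $b<1$, and at every width $M\ge N$ if $b\ne1+2\kappa$.

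**(ii)** If $\kappa<1/2$ and $M\ge N^{1/4}$, the same bound is attained in polynomial time from the unordered set of all $3N$ tokens.

**Proof sketch.** For Theorem 3.1, we compare any two models that fit the sample covariances. By (1), the difference between their predictors obeys an exact entrywise identity, which gives a variance bound on each pair of dyadic blocks. Near-orthogonality of the sketch columns gives a second bound of order $1/M$. Summing the smaller of the two produces $\mathcal R_\nu$ (Appendix B). The lower bounds perturb a block of the teacher or two columns of the sketch (Appendix C). Theorem 3.2 uses a row-wise stability estimate for the equation $B\widehat VB=\widehat H$. A single quadratic score then recovers all position labels (Appendix D).

### 3.1 Interpretations

**Why $\kappa$ doubles.** Consider a relative change in one entry of the dynamics at scale $j$. A transition carries information of order $j^{-\kappa}$ about it, and a snapshot carries $j^{-2\kappa}$. Resolving a $j\times j$ block takes information of order $j$ per entry. The learnable scale is therefore $N^{1/(1+\nu\kappa)}$.

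**Three snapshots are necessary.** With only positions $0$ and $1$, one can change $a_1$ by a constant and adjust $\sigma_{\infty,1}$ so that $\sigma_{1,1}$ is unchanged. The data law is then the same, so the minimax risk is bounded away from zero. Conversely, by Theorem 3.1(ii), positions beyond the third cannot improve the exponent of $N$.

**The mixed term.** A finite sketch makes the ideal predictor slightly asymmetric, and this asymmetry has to be learned. If $b>1+\nu\kappa$, the approximation error reaches $1/N$ at width $N^{1/b}$. The minimax risk reaches $1/N$ only at width of order $N$. For $(\alpha,\theta,r)=(1.8,1.25,0.35)$ and $M=N^{2/3}$, the first two terms of $\mathcal R_\nu$ equal $N^{-1}$, but the minimax risk has order $N^{-0.88}$.

### 3.2 Token-optimal allocation

**Corollary 3.3.** Optimize over $M$, $N$ and $P\ge2$ subject to $N(P+1)\le\mathcal T$, with $d$ sufficiently large. The optimal risk has order $\mathcal T^{-\gamma_\nu}$, up to a logarithm if $b=1+\nu\kappa$. Let $\gamma_{\rm GD}=b/(\alpha+\kappa)$. Then

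$$
\gamma_1>\gamma_{\rm GD}\ \text{always},\qquad
\gamma_2>\gamma_{\rm GD}\iff\kappa<\alpha-1,
$$

and $\gamma_2=\gamma_1$ exactly when $\kappa=0$ or $b\ge1+2\kappa$.

*Proof.* Use Theorem 3.1(i) with $P=2$ and $M\ge N$, where the mixed term is at most $1/N$. Part (ii) gives the lower bound. The comparisons follow from $\alpha>1$ and $\gamma_{\rm GD}=b/(b+1-\delta)<1$. ∎

The two teachers in the experiments of Chen et al. have monotone transients and $\kappa<1/2$, so Theorem 3.2(ii) applies to both. Their data exponents are as follows.

| $(\alpha,\theta,r)$ | $\kappa$ | GD on trajectories | Bag of tokens | Optimal on trajectories |
|---|---|---|---|---|
| $(1.5,\,2.5,\,0.2)$ | $0.40$ | $0.474$ | $0.500$ | $0.643$ |
| $(1.8,\,1.25,\,0.35)$ | $0.15$ | $0.769$ | $1$ | $1$ |

Here $\gamma_{\rm GD}$ is the exponent that Chen et al. prove optimal for GD within the range of their theorem. Our gain comes from exploiting the alignment in Assumption 1, which GD does not use.

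## 4 Related work

**Sketched scaling laws.** The model and the GD rates are due to Chen et al. (2026), who build on Lin et al. (2024). Chen et al. also prove the approximation rate $M^{-b}$. They make no optimality claim over all learners and do not consider unpaired data.

**Operator learning.** De Hoop et al. (2023) obtain rates for operators that are diagonal in a known basis. Jin et al. (2023) obtain minimax rates by trading bias against variance entry by entry, and our final summation follows that idea. Mas and Roche (2026) give minimax prediction rates for stationary functional autoregressions with Hilbert–Schmidt transitions. These works use paired, unsketched observations.

**Dynamics from snapshots.** Huang and Schneider (2009) and Aalto and Gonçalves (2019) identify linear systems without observed transitions. Guan et al. (2024, 2025) characterize identifiability from marginals and explain the role of transients. Recent statistical work treats velocity fields and transport maps (arXiv:2612.36014, arXiv:2612.34155), and Wang et al. (2026) propose a method for hidden states. That transients can identify dynamics is therefore known. To our knowledge, the sharp width–sample laws, the mixed term and the exact cost of unpairing in this model are new.

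**Techniques.** Joint diagonalization of covariances or their differences is classical in source separation and causal inference (Parra and Sajda, 2003; Rothenhäusler et al., 2015). The Gaussian transport formula goes back to Olkin and Pukelsheim (1982). We analyze a minimum-distance estimator through a modulus of continuity, as in Donoho and Liu (1988).

## 5 Conclusion

In the sketched linear recurrent model, the transient alone supports a sharp scaling law, and its exponent can exceed that of GD on complete trajectories. Our proofs rely on Gaussianity, alignment and known exponents. We leave open the logarithm at critical exponents and an efficient estimator that attains $\mathcal R_\nu$ at every width. The full finite-width law for growing $P$ also remains open, except for snapshots with $\theta\le\alpha$.

## Appendix A. Preliminaries

We use the following standard facts.

- **(F1)** For an $n\times m$ standard Gaussian matrix with $m\le n$, each of the bounds $s_{\max}\le\sqrt n+\sqrt m+t$ and $s_{\min}\ge\sqrt n-\sqrt m-t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
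- **(F2)** Let $\widehat\Gamma$ be the sample covariance of $n$ independent $\mathcal N(0,\Gamma)$ vectors, with $\|\Gamma\|\lesssim1$ and $\operatorname{Tr}\Gamma\lesssim m$. For $t\ge1$, with probability at least $1-e^{-t}$, $\|\widehat\Gamma-\Gamma\|\lesssim\sqrt{(m+t)/n}+(m+t)/n$ (Koltchinskii and Lounici, 2017).
- **(F3)** For $g\sim\mathcal N(0,\Gamma)$, $\mathbb P(|\|g\|^2-\operatorname{Tr}\Gamma|>t)\le2\exp(-c\min\{t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|\})$ (Laurent and Massart, 2000).
- **(F4)** For $0\le t\le1$, the mean $X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$ is homogeneous and monotone in both positive definite arguments (Kubo and Ando, 1980).
- **(F5)** If $\Gamma'\asymp\Gamma$, then $\mathrm{KL}(\mathcal N(0,\Gamma')\,\|\,\mathcal N(0,\Gamma))\lesssim\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|_F^2$.

The exponents satisfy $\zeta>1$, $0\le\delta<1$, $\zeta+2r=\alpha+\kappa$ and $b<\zeta+1<2\zeta$.

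By rotational invariance of $S$, we may work in the teacher basis. Let $s_j$ be the $j$th column of $S$, and let $S_m$ consist of the first $m$ columns. Call $S$ *regular* if

$$
\|S_k^\top S_k-I\|\le\tfrac12,\qquad \|S_m\|^2\le9(1+m/M)\quad\text{for all }m\le d.
$$

By (F1) and a union bound, $S$ is regular with probability at least $1-Ce^{-cM}$.

**Lemma A.1 (Sketched power laws).** Let $S$ be regular, $q>1$, $0\le t_j\lesssim j^{-q}$, and $T=\sum_jt_js_js_j^\top$.

(a) For dyadic $m\le M$, the tail $\sum_{j>m}t_js_js_j^\top$ has norm $O(m^{-q})$ and trace $O(m^{1-q})$.

(b) In the Gram–Schmidt basis of $s_1,\dots,s_M$, we have $T\lesssim\operatorname{diag}(i^{-q})$. If $t_j\asymp j^{-q}$ and $m\le k$ is dyadic, then $T+m^{-q}I\asymp\operatorname{diag}((i\wedge m)^{-q})$.

*Proof.* The block $I_n$ contributes a matrix of norm $O(n^{-q}(1+n/M))$ and rank at most $n\wedge M$. Summing over dyadic $n>m$ gives (a).

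Let $\Pi_n$ project onto the first $n$ Gram–Schmidt vectors. Then $S_nS_n^\top\preceq18\Pi_n$ for $n\le M$, and $S_nS_n^\top\succeq\Pi_n/2$ for $n\le k$. With sums over dyadic $n$, it follows that $T\lesssim\sum_{n\le M}n^{-q}\Pi_n+M^{-q}I$. If $t_j\asymp j^{-q}$, then $t_j\gtrsim\sum_{j\le n\le m}n^{-q}$, so $T\gtrsim\sum_{n\le m}n^{-q}\Pi_n$. This gives (b). ∎

Put $q_0=\zeta$, $q_1=q_2=\alpha$, and $\Lambda_{p,m}=(G_p+m^{-q_p}I)^{-1/2}$. The *observable* pairs $(p,p')$ are all of $\{0,1,2\}^2$ when $\nu=1$, and the diagonal pairs when $\nu=2$.

Let $S$ be regular and $m\le k$ dyadic. The first $m$ columns contribute at most $m$ to $\operatorname{Tr}(\Lambda_{p,m}^2G_p)$, and the rest contribute $O(m)$ by Lemma A.1(a). Apply (F2) to the vectors $\Lambda_{p,m}u_p$, stacked over $p$ when $\nu=1$. With probability at least $1-3e^{-t}$, all observable pairs satisfy

$$
\|\Lambda_{p,m}(\widehat G_{pp'}-G_{pp'})\Lambda_{p',m}\|\lesssim\sqrt{\frac{m+t}N}+\frac{m+t}N . \tag{4}
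$$

## Appendix B. Minimax upper bound

In this appendix, $i,j,l,m$ are dyadic numbers at most $k$.

### B.1 The estimator

A *candidate* is a diagonal teacher satisfying Assumptions 1–2, together with a regular matrix $S'$. Primes mark its quantities. With $\widehat\Lambda_{p,m}=(\widehat G_p+m^{-q_p}I)^{-1/2}$, define

$$
e'_m=\max_{(p,p')\text{ observable}}\|\widehat\Lambda_{p,m}(\widehat G_{pp'}-G'_{pp'})\widehat\Lambda_{p',m}\|,
$$

$$
\tau'=\max_{m\le k}\max\Big\{\sqrt{N/m}\;e'_m,\ \sqrt{M/m}\;\|S_m'^\top S'_m-I\|\Big\}.
$$

The candidates with $e'_k\le1/2$ form a compact set. Choose a measurable minimizer of $\tau'$ in this set and return

$$
B'=S'_k\operatorname{diag}(a'_1,\dots,a'_k)(S'_k)^+ .
$$

Return $0$ if the set is empty. In all cases $\|B'\|\le\sqrt3$.

Let $\mathcal A$ be the event that $S$ is regular and the left side of (4) at $m=k$ is at most $1/4$. Taking $t=cN$ gives $\mathbb P(\mathcal A^c)\lesssim e^{-cM}+e^{-cN}$. We always have $\ell(B')\lesssim\sum_{x\le d}x^{-\alpha}\|s_x\|^2$, which has bounded second moment. By Cauchy–Schwarz, $\mathcal A^c$ contributes $O(\mathcal R_\nu)$ to the risk.

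On $\mathcal A$, the truth is a candidate with $e_k\le1/3$. Writing $\tau$ for its score, the selected candidate satisfies $\tau'\le\tau$. The bounds at scale $k$ also give, for every $m\le k$,

$$
G'_p+m^{-q_p}I\ \asymp\ \widehat G_p+m^{-q_p}I\ \asymp\ G_p+m^{-q_p}I. \tag{5}
$$

Apply (4), and apply (F2) to $S_m^\top S_m$, both with $t=xm$ for $x\ge1$. A union bound over $m$ gives $\mathbb P(\mathcal A,\ \tau>Cx)\lesssim e^{-x}$. Hence $\mathbb E[\tau^2\mathbf 1_{\mathcal A}]\lesssim1$.

### B.2 Comparing two models

**Lemma B.1.** Put

$$
v_{ij}=\frac{i^{1-\alpha+(\nu-1)\kappa}\,j^{1-\delta}}N,\qquad y_{ij}=\frac{i^{1-2r}j^{1-\alpha}}M .
$$

On $\mathcal A$,

$$
\ell(B')\lesssim k^{-b}+\tau^2\Big(\sum_iv_{ii}+\sum_{i\le j}\min\{v_{ij},y_{ij}\}\Big).
$$

*Proof.* Here $A,A',W,W'$ denote the leading $k\times k$ blocks. Define

$$
\Phi=S_k^+,\quad\Phi'=(S_k')^+,\quad X=\Phi S'_k,\quad Y=\Phi'S_k,\quad Q=I-S_k\Phi,
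$$

$$
Z=AX-XA',\qquad Z'=A'Y-YA.
$$

Subscripts $i,j,l$ select the blocks $I_i,I_j,I_l$, and $\Phi_i$ is a block of rows. Subscripts $x,z$ select entries.

*Step 1: reduction to $Z$.* Let $B=S_kA\Phi$. Both $\|B\|_F^2$ and $\|B'\|_F^2$ are $O(k^{1-2r})$. Since $Bs_x=a_xs_x$ for $x\le k$, Lemma A.1(a) gives $\ell(B)\lesssim k^{-b}$. By (5) and the same lemma,

$$
G_\infty\lesssim G_1\lesssim S'_k\operatorname{diag}(x^{-\alpha})S_k'^\top+k^{-\alpha}I .
$$

Also $(B-B')S'_k=S_kZ-QS'_kA'$. Therefore

$$
\ell(B')\lesssim k^{-b}+\sum_{i,j}j^{-\alpha}\|Z_{ij}\|_F^2+\sum_jj^{-\alpha}\|(QS'_kA')_{\cdot j}\|_F^2. \tag{6}
$$

*Step 2: moment differences.* Say that a matrix $L$ has *scale* $i$ if $\|L(G_p+i^{-q_p}I)^{1/2}\|^2\lesssim i^{-q_p}$ for $p=0,1,2$. By (5), one may replace $G_p$ in this definition by $G_p'$ or $\widehat G_p$. By Lemma A.1(a), $\Phi_i$ and $\Phi'_i$ have scale $i$, and $Q$ has scale $k$.

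For $h\in\{0,\nu\}$, let

$$
E_h=S_kA^hWS_k^\top-S'_kA'^hW'S_k'^\top .
$$

This differs from $V_h-V'_h$ by $O(k^{-\zeta-hr})$ in norm. Let $L,L'$ have scales $i,j$, and use the scores of both models at $m=i\vee j$. The table after (1) gives

$$
\begin{aligned}
\|LE_0L'^\top\|^2&\lesssim\tau^2\,\frac{i\vee j}N\,(ij)^{-\zeta}+k^{-2\zeta},\\
\|LE_\nu L'^\top\|^2&\lesssim\tau^2\,\frac{i\vee j}N\,i^{-\alpha}j^{-\zeta-(\nu-1)\delta}+k^{-2\zeta-2\nu r}.
\end{aligned} \tag{7}
$$

*Step 3: the last sum in (6).* We have $QS'_kA'^\nu W'=-QE_\nu\Phi'^\top$. The $j$th block has rank at most $j$, so (7) bounds its term in (6) by a constant times

$$
\tau^2k^{1-\alpha}j^{1-\delta+(\nu-1)\kappa}/N+j^{2\zeta-b+2\nu r}k^{-2\zeta-2\nu r}.
$$

Both powers of $j$ are positive. The sum over $j$ is thus $O(\tau^2v_{kk}+k^{-b})$.

*Step 4: the variance bound.* Since $\Phi E_h\Phi'^\top=A^hWY^\top-XA'^hW'$, eliminating $Y$ gives

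$$
(a_x^\nu-a_z'^\nu)\,X_{xz}\,w'_z=\big(\Phi E_\nu\Phi'^\top-A^\nu\Phi E_0\Phi'^\top\big)_{xz}.
$$

The left side equals $(a_x+a'_z)^{\nu-1}w'_zZ_{xz}$. Put $n=i\wedge j$. The $(i,j)$ block of the right side has rank at most $n$, so

$$
j^{-\alpha}\|Z_{ij}\|_F^2\lesssim j^{2\zeta-\alpha}n^{1+2r(\nu-1)}\Big(\|\Phi_iE_\nu\Phi_j'^\top\|^2+i^{-2\nu r}\|\Phi_iE_0\Phi_j'^\top\|^2\Big).
$$

Insert (7), and use $n(i\vee j)=ij$, $n^{2r}j^{-\delta}\le i^\kappa$ and $\zeta+2r\ge\alpha$. We obtain

$$
j^{-\alpha}\|Z_{ij}\|_F^2\lesssim\tau^2v_{ij}+t_{ij},\qquad t_{ij}=j^{2\zeta-\alpha}(i\wedge j)^{1-2r}k^{-2\zeta}. \tag{8}
$$

Exchanging the two models gives the same bound for $Z'$. Since $2\zeta>b$ and $\delta<1$,

$$
\sum_{i,j}t_{ij}\lesssim k^{-2\zeta}\sum_jj^{2\zeta-b}\log(2k/j)\lesssim k^{-b},\qquad\sum_{j\le i}v_{ij}\lesssim v_{ii}. \tag{9}
$$

*Step 5: the width bound.* Put $\Gamma=S_k^\top S_k-I$ and $\Gamma'=S_k'^\top S'_k-I$. Since $\Gamma\Phi=S_k^\top-\Phi$,

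$$
X-Y^\top=(\Gamma'Y)^\top-\Gamma X .
$$

We have $\|X\|\lesssim1$. Moreover $j^{-\alpha}X_{lj}X_{lj}^\top\lesssim\Phi_lG'_1\Phi_l^\top\lesssim l^{-\alpha}I$, so $\|X_{lj}\|\lesssim(j/l)^{\alpha/2}$.

Let $m=i\vee j$, and treat all inner indices up to $m$ as one block. Because $\alpha>1$,

$$
\|(\Gamma X)_{ij}\|\lesssim\tau\sqrt{m/M}+\sum_{l>m}\tau\sqrt{l/M}\,(j/l)^{\alpha/2}\lesssim\tau\sqrt{m/M}.
$$

The same holds for $\Gamma'Y$. Multiplying by the rank gives $\|(X-Y^\top)_{ij}\|_F^2\lesssim\tau^2ij/M$.

Finally, $Z_{xz}+Z'_{zx}=(a_x-a'_z)(X-Y^\top)_{xz}$. For $i\le j$, this identity and (8) for $Z'$ give

$$
j^{-\alpha}\|Z_{ij}\|_F^2\lesssim\tau^2y_{ij}+\tau^2v_{ji}+t_{ji}. \tag{10}
$$

In (6), use (8) for $i>j$ and the better of (8) and (10) for $i\le j$. Then apply (9). ∎

### B.3 Proof of the upper bound in Theorem 3.1

We have $k^{-b}\asymp M^{-b}+N^{-b/(1+\nu\kappa)}$ and $v_{ii}=i^{1+\nu\kappa-b}/N$. Thus $k^{-b}+\sum_iv_{ii}\lesssim M^{-b}+N^{-\gamma_\nu}$, with an extra logarithm if $b=1+\nu\kappa$.

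It remains to sum the minima. A row $i$ with $y_{ii}\le v_{ii}$ contributes at most $\sum_{j\ge i}y_{ij}\lesssim v_{ii}$. The other rows satisfy $i^{\nu\kappa}<N/M$. They form an initial segment $i\le i_*$, which is empty when $M\ge N$.

Put $\eta=(\alpha-1)/\zeta$, so that $1-\eta=(1-\delta)/\zeta>0$. Along a row, $v_{ij}$ grows geometrically, $y_{ij}$ decays geometrically, and $v_{ij}^\eta y_{ij}^{1-\eta}$ is constant. The row sum is therefore at most a constant times

$$
f_i=v_{ii}^\eta y_{ii}^{1-\eta}=i^\chi M^{-1}(M/N)^\eta,\qquad
\zeta\chi=(1-\delta)(1-2r)-(\alpha-1)\big(\alpha-1-(\nu-1)\kappa\big).
$$

There are three cases.

- If $\chi<0$, then $\sum_if_i\lesssim f_1$, which is the mixed term.
- If $\chi=0$, we lose a factor $\log(2k)$.
- If $\chi>0$, the sum is $O(f_{i_*})$, and $f_{i_*}\le y_{i_*i_*}$. When $i_*=k$, this is at most $k^{-b}$. Otherwise it is comparable to $y_{2i_*,2i_*}\le v_{2i_*,2i_*}$.

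Taking expectations in Lemma B.1 completes the proof. ∎

## Appendix C. Minimax lower bounds

The *base teacher* is diagonal. For $j\in I_m$ it has $a_j=m^{-r}/2$ and $\sigma_{\infty,j}=m^{-\alpha}$. Its initial variance is $\sigma_{0,j}=2m^{-\theta}$ if $\theta\le\alpha$, and $\sigma_{0,j}=m^{-\theta}/2$ otherwise. All teachers used below satisfy Assumptions 1–2 and have monotone transients.

### C.1 The width term

We repeat the two-block argument of Chen et al. Take a dyadic $m\in[32M,64M)$ and put $a=m^{-r}/2$. By (F1), with probability at least $1/2$, we have $\sum_{j\in I}s_js_j^\top\succeq I_M$ for both blocks $I=I_m$ and $I=I_{2m}$, where $I_M$ here denotes the identity. On this event every $B$ satisfies

$$
\ell(B)\gtrsim M^{-\alpha}\big(\|B-aI\|_F^2+\|B-2^{-r}aI\|_F^2\big)\gtrsim M^{-b}.
$$

### C.2 The data term

Put $N_*=NP$ for trajectories and $N_*=N$ for snapshots. Reveal $S$ and the latent samples to the learner.

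Fix a block $J=I_m$ and put $a=m^{-r}/2$. On this block, replace the transition by $A_U=a(I+U/2)$, where $U$ is symmetric and $\|U\|\le1$. Keep $\Sigma_0$ and $\Sigma_\infty$ fixed. They are scalar on $J$, so the teacher remains aligned. Let $D=A_U-A_{U'}$.

For snapshots, $\|A_U^{2p}-A_{U'}^{2p}\|_F\le2p(3a/2)^{2p-1}\|D\|_F$, and $3a/2\le3/4$. By (F5), the divergence summed over all positions is $O(Nm^{2\delta-2r}\|D\|_F^2)$.

For trajectories, each transition contributes $O(m^{\delta}\|D\|_F^2)$ through its conditional mean and $O(m^{-2r}\|D\|_F^2)$ through its conditional covariance. In both cases,

$$
\mathrm{KL}\lesssim N_*\,m^{-\nu\kappa}\|U-U'\|_F^2. \tag{11}
$$

Suppose $|J|\le M/16$. By (F1), the columns $S_J$ have smallest singular value at least $1/2$ with probability at least $1/2$. For such $S$,

$$
\ell(B)\gtrsim m^{-\alpha}\|S_J^+BS_J-A_U\|_F^2. \tag{12}
$$

We apply testing bounds conditionally on $S$, with a uniform prior on $U$.

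First take $m=1$ and $U\in\{0,c/\sqrt{N_*}\}$. Le Cam's two-point bound gives risk $\gtrsim1/N_*$.

For large $m$, at least half of the symmetric sign matrices on $J$ have norm at most $C\sqrt m$, by the standard net bound. By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains a fraction at most $e^{-cm^2}$ of all symmetric sign matrices. Greedy selection and rescaling thus give $e^{cm^2}$ admissible matrices with pairwise $\|U-U'\|_F^2\asymp m$.

Take the smallest dyadic $m\ge CN_*^{1/(1+\nu\kappa)}$. Then (11) is a small multiple of $m^2$. Fano's inequality and (12) give risk $\gtrsim m^{1-\alpha-2r}=m^{-b}$. If instead $|J|>M/16$, Section C.1 already gives this bound. Hence the risk is $\gtrsim N_*^{-\gamma_\nu}$ for every $P$.

### C.3 The mixed term

If $N\le M$, the mixed term is at most $1/N$. Otherwise let $m$ be the smallest dyadic number with $m\ge2$ and $m^\zeta\ge N/M$. The mixed term is then comparable to $m^{1-\alpha}/M$. If $m>M$, this is at most $M^{-b}$, so assume $m\le M$.

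Use the base teacher and fix $j\in I_m$. Put $g=m^{-\max\{\alpha,\theta\}}$, $\varepsilon=c_*/\sqrt M$ and $h=\sqrt{1-\varepsilon^2g}$. Let $R$ be the identity except on the coordinates $(1,j)$, where

$$
R=\begin{pmatrix}h&\varepsilon\\-\varepsilon g&h\end{pmatrix}.
$$

*The sketches $S$ and $SR$ have similar laws.* By (F5), their divergence is $O(M\varepsilon^2)=O(c_*^2)$.

*They generate similar data.* For every $p$, we have $g\lesssim\sigma_{p,j}\lesssim m^{-\zeta}$ and $\sigma_{p,1}\asymp1$. Thus $R_p=\Sigma_p^{-1/2}R\Sigma_p^{1/2}$ satisfies

$$
\|R_p-I\|_F\lesssim\varepsilon m^{-\zeta/2}.
$$

For either kind of data, the vector $(\Sigma_p^{-1/2}x_p)_{p\le2}$ has covariance $\asymp I$. For trajectories this holds because $\Sigma_\xi\gtrsim\Sigma_p$ for $p\ge1$. When $P=2$, (F5) shows that replacing every latent sample $x$ by $Rx$ costs divergence $O(N\varepsilon^2m^{-\zeta})=O(c_*^2)$.

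For snapshots with $\theta\le\alpha$, this bound holds for every $P$. In that case $R\Sigma_\infty R^\top=\Sigma_\infty$, so

$$
\Sigma_p^{-1/2}(R\Sigma_pR^\top-\Sigma_p)\Sigma_p^{-1/2}=R_p\Theta_pR_p^\top-\Theta_p,\qquad\Theta_p=I-\Sigma_p^{-1}\Sigma_\infty .
$$

Since $\|\Theta_p\|\lesssim4^{-p}$, the divergences are summable over $p$.

*Conclusion.* Let $\mathcal D$ be data generated with $S$. For small $c_*$, Pinsker's inequality and the two comparisons show that $(SR,\mathcal D)$ and $(S,\mathcal D)$ are within $0.1$ in total variation.

The $j$th column of $SR$ is $\tilde s_j=hs_j+\varepsilon s_1$. For any estimator $B=B(\mathcal D)$,

$$
\varepsilon(a_1-a_j)s_1=(B-a_jI)\tilde s_j-h(B-a_jI)s_j-\varepsilon(B-a_1I)s_1 .
$$

Put $c_1=(1-2^{-r})/12$. With probability at least $0.9$ we have $\|s_1\|\ge1/2$, and then the left side has norm at least $3c_1\varepsilon$. Define

$$
\pi_j=\mathbb P\big(\|(B-a_jI)s_j\|\ge c_1\varepsilon\big),\qquad\pi_1=\mathbb P\big(\|(B-a_1I)s_1\|\ge c_1\big).
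$$

It follows that $0.9\le(\pi_j+0.1)+\pi_j+\pi_1$.

Recall that $\ell(B)=\frac12\sum_j\sigma_{\infty,j}\|(B-a_jI)s_j\|^2$. If $\pi_1\ge0.2$, the risk is $\gtrsim1$. Otherwise $\pi_j\ge0.3$ for every $j\in I_m$, and the risk is $\gtrsim m^{1-\alpha}/M$. This completes the proof of Theorem 3.1. ∎

## Appendix D. The closed-form estimator

Formula (3) is orthogonally equivariant, so we work in the Gram–Schmidt basis of Lemma A.1. Indices are now ordinary integers, and $w_j$ stands for $|w_j|$. Put $\bar\imath=i\wedge k$ and

$$
\bar w_i=w_i+k^{-\zeta}\asymp\bar\imath^{-\zeta},\qquad
\bar h_i=a_i^2w_i+k^{-\zeta-2r}\asymp\bar\imath^{-\zeta-2r},\qquad
\bar a_i=(\bar h_i/\bar w_i)^{1/2}.
$$

Let $\bar W,\bar H,\bar A$ be the corresponding $M\times M$ diagonal matrices. Define $E=\widehat V-\bar W$, $F=\widehat H-\bar H$ and $\Delta=\widehat B-\bar A$.

### D.1 Row-wise stability

**Lemma D.1.** If $\widehat V\asymp\bar W$ and $\widehat H\asymp\bar H$, then the matrix (3) has norm $O(1)$, and each row of $\Delta$ satisfies

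$$
\|\Delta_i\|^2\lesssim\sum_{j=1}^M\frac{F_{ij}^2+\bar a_i^2\bar a_j^2E_{ij}^2}{\bar w_i(\bar h_i+\bar h_j)}.
$$

*Proof.* Put $\Omega=(\widehat V^{1/2}\widehat H\widehat V^{1/2})^{1/2}$. By (F4),

$$
\Gamma_t:=\widehat V^{-1/2}\Omega^{2t}\widehat V^{-1/2}=\widehat V^{-1}\#_t\widehat H\asymp\bar W^{t-1}\bar H^t .
$$

In particular, $\widehat B=\Gamma_{1/2}\asymp\bar A$. Let $s=\zeta/(2\zeta+2r)$ and $\lambda=\bar a_i\bar w_i$. Then

$$
\Gamma_s\asymp I,\qquad\Gamma_{1-s}\asymp\bar A^2,\qquad\lambda^{2s}\asymp\bar w_i,\qquad\lambda^2=\bar w_i\bar h_i. \tag{13}
$$

Subtracting $\bar A\bar W\bar A=\bar H$ from $\widehat B\widehat V\widehat B=\widehat H$ gives $\Delta\widehat V\widehat B+\bar A\bar W\Delta=F-\bar AE\widehat B$. Multiply its $i$th row on the right by $\widehat V^{1/2}$ to get

$$
\Delta_i\widehat V^{1/2}(\Omega+\lambda I)=F_i\widehat V^{1/2}-\bar a_iE_i\widehat V^{-1/2}\Omega .
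$$

By (13), $\|\Delta_i\|\asymp\|\Delta_i\widehat V^{1/2}\Omega^{-s}\|$. For $x>0$, we have $2x^{2s}(x+\lambda)^2\ge\lambda^2x^{2s}+\lambda^{2s}x^2$. Applying this to the eigenvalues of $\Omega$ yields

$$
\|\Delta_i\|^2\lesssim F_i\big(\lambda^2\Gamma_s+\lambda^{2s}\widehat H\big)^{-1}F_i^\top+\bar a_i^2E_i\big(\lambda^2\Gamma_{1-s}^{-1}+\lambda^{2s}\widehat V\big)^{-1}E_i^\top .
$$

By (13), the two matrices in parentheses are comparable to $\operatorname{diag}_j\big(\bar w_i(\bar h_i+\bar h_j)\big)$ and $\operatorname{diag}_j\big(\bar w_i(\bar h_i+\bar h_j)/\bar a_j^2\big)$, respectively. ∎

### D.2 Proof of Theorem 3.2(i)

*The good event.* Let $\mathcal B$ be the event that $S$ is regular and (4) holds for the diagonal pairs with $m=t=k$. This uses no independence across positions. On $\mathcal B$, Lemma A.1(b) gives

$$
\pm(\widehat G_p-G_p)\lesssim\sqrt{k/N}\,\operatorname{diag}(\bar\imath^{-q_p}).
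$$

The same lemma shows that the population versions of $\widehat V$ and $\widehat H$ are comparable to $\bar W$ and $\bar H$. Now $\bar\imath^{-\alpha}\lesssim k^\kappa\bar h_i$ and $k^{1+2\kappa}\le c_0N$. For small $c_0$, Lemma D.1 therefore applies on $\mathcal B$.

The output always has norm at most $C_0$. By Cauchy–Schwarz, $\mathcal B^c$ contributes $O(e^{-ck})=O(k^{-b})$.

*Second moments.* By the Bartlett decomposition, the entries of $S$ in the Gram–Schmidt basis are independent. They satisfy $S_{ij}=0$ for $i>j$, $MS_{ii}^2\sim\chi^2_{M-i+1}$, and $S_{ij}\sim\mathcal N(0,1/M)$ for $i<j$.

For $T$ as in Lemma A.1, we have $T_{ij}=\sum_{l\ge i\vee j}t_lS_{il}S_{jl}$. Hence

$$
\mathbb ET_{ij}^2\lesssim j^{-2q}/M\quad(i<j),\qquad\mathbb E(T_{ii}-t_i)^2\lesssim i^{1-2q}/M .
$$

Also $\mathbb E(\widehat G_p-G_p)_{ij}^2\le2\,\mathbb E[(G_p)_{ii}(G_p)_{jj}]/N\lesssim(ij)^{-q_p}/N$.

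Put $z_i=\bar\imath^{-2r}i^{-\zeta}$, so that $i^{-\alpha}\le\bar\imath^\kappa z_i$. These estimates give

$$
\mathbb E\big[F_{ij}^2+\bar a_i^2\bar a_j^2E_{ij}^2\big]\lesssim z_iz_j\Big(\frac{(\bar\imath\,\bar\jmath)^\kappa}N+\frac{1+i\,\mathbf 1_{i=j}}M\Big).
$$

For $t\in\{0,\kappa\}$, splitting at $j=\bar\imath$ and using $\zeta>1$ shows that $\sum_jz_j\bar\jmath^{\,t}/(\bar h_i+\bar h_j)\lesssim\bar\imath^{1+t}$. By Lemma D.1,

$$
\mathbb E\big[\|\Delta_i\|^2\mathbf 1_{\mathcal B}\big]\lesssim\bar\imath^{-2r}\big(\bar\imath^{1+2\kappa}/N+i/M\big).
$$

*The loss.* The matrix $\Delta$ is symmetric, and $G_\infty\lesssim\operatorname{diag}(i^{-\alpha})$ on $\mathcal B$. Thus on $\mathcal B$,

$$
\ell(\widehat B)\lesssim\ell(\bar A)+\sum_{i\le M}i^{-\alpha}\|\Delta_i\|^2 .
$$

In expectation, the rows $i\le k$ give the sum in the theorem, and the remaining rows give $O(k^{-b})$.

Finally, $2\ell(\bar A)=\sum_{i\le j}S_{ij}^2(\bar a_i-a_j)^2\sigma_{\infty,j}$. The off-diagonal terms have expectation at most a constant times

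$$
\frac1M\sum_jj^{-\alpha}\sum_{i\le j\wedge M}\bar\imath^{-2r}\lesssim\frac1M\sum_{j\le k}j^{-b}+k^{-b}.
$$

On the diagonal, $|\bar a_i-a_i|\lesssim a_i(i/k)^\zeta$ for $i\le k$, and $|\bar a_i-a_i|\lesssim k^{-r}$ otherwise. Since $2\zeta>b$, these terms contribute $O(k^{-b})$. ∎

### D.3 Proof of Theorem 3.2(ii)

We may assume that $N$ is large. Let $m$ be the largest dyadic number not exceeding $c_0N^{1/4}$, so that $m\le k$. From the bag, compute

$$
\widehat\Psi=\Big(\frac1N\sum_uuu^\top+m^{-\zeta}I\Big)^{-1}.
$$

Sort the tokens in decreasing order of $\varsigma\,u^\top\widehat\Psi u$. Label the three consecutive groups of $N$ tokens $0,1,2$, and apply (3). We show that all labels are correct with probability $1-O(1/N)$.

Let $S$ be regular and put $\Psi=(G_0+G_1+G_2+m^{-\zeta}I)^{-1}$. Lemma A.1(b) gives $\Psi\asymp\operatorname{diag}((i\wedge m)^\zeta)$, and regularity gives $S_{ii}^2\ge1/2$ for $i\le m$. The mean scores $\mu_p=\operatorname{Tr}(\Psi G_p)$ are therefore $O(m)$ and satisfy

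$$
\varsigma(\mu_0-\mu_1)\gtrsim\sum_{i\le m}i^\zeta w_i\gtrsim m,\qquad
\varsigma(\mu_1-\mu_2)\gtrsim\sum_{i\le m}i^\zeta a_i^2w_i\gtrsim m^{1-2r}.
$$

The matrix $\Psi^{1/2}G_p\Psi^{1/2}$ has norm at most one. Its squared Frobenius norm is $O\big(\sum_i(i\wedge m)^{2\zeta}i^{-2q_p}\big)$. This is $O(m)$ for $p=0$, and $O(m^{(1-2\delta)_+}\log m)$ for $p=1,2$.

Apply (F3) with deviation $cm$ for $p=0$ and $cm^{1-2r}$ for $p=1,2$. We have

$$
2-4r-(1-2\delta)_+=\min\{2-4r,\ 1-2\kappa\}>0 .
$$

Each token therefore exceeds its deviation with probability at most $Ce^{-m^c}$. By a union bound, with probability $1-O(1/N)$ the scores $u^\top\Psi u$ are all $O(m)$, and the three groups are separated by gaps $\gtrsim m^{1-2r}$.

By (4) with $t=m$, replacing $\Psi$ by $\widehat\Psi$ multiplies every score by $1+O(\sqrt{m/N})$, except with probability $3e^{-m}$. The resulting change is $O(m^{3/2}N^{-1/2})=O(1)$, so the order of the groups is preserved.

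When the labels are correct, the output coincides with the estimator in part (i). Conditionally on a regular $S$, the loss is bounded and mislabelling has probability $O(1/N)$. Irregular sketches contribute $O(e^{-cM})$. Both contributions are within the bound of part (i). ∎
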